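# Diameter and Separation Constraints Together Make 3-Clustering Hard in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

Davidson, Ravi and Shamis showed that, for two clusters, a maximum diameter constraint and a minimum separation constraint can be enforced together by one call to a 2SAT solver. For points in the plane, each constraint on its own can be handled in polynomial time for any fixed number of clusters. We ask whether the two can still be combined there, and show that they cannot unless **P** = **NP**. The problem is NP-complete for three clusters in the Euclidean plane, without any instance-level constraints. Minimizing the ratio of diameter to separation (that is, maximizing the Dunn index) is NP-hard in the same setting. The largest separation compatible with a diameter bound is NP-hard to approximate within $n^{1-\epsilon}$. Together with simple algorithms, these results classify the problem for every fixed number of clusters, every fixed dimension and every $\ell_p$ norm with $p\in\{1,2,\dots,\infty\}$.

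## 1 Introduction and Motivation

Davidson, Ravi and Shamis [3] study two cluster-level constraints: every cluster has diameter at most $\alpha$, and different clusters are at distance at least $\beta$. The first amounts to a set of cannot-link (CL) constraints and the second to a set of must-link (ML) constraints. For $k=2$ clusters, their function DIA-SEP-TEST decides whether both can be met. They use this to optimize either quantity subject to a bound on the other, and to minimize the ratio of the two. The trade-off itself goes back to Delattre and Hansen [6], and the reciprocal of the ratio is Dunn's validity index [7].

For $k\ge3$ and arbitrary metrics, Wang and Chen [13] proved that the ratio problem is NP-hard and gave a factor 2 approximation. The diameter constraint alone is hard for $k=3$ in Euclidean spaces of unbounded dimension [9], and in the plane when $k$ is part of the input [8].

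The situation is different for planar points and fixed $k$. Capoyleas, Rote and Woeginger [1] showed that any two clusters can be made linearly separable without increasing their diameters, which gives a polynomial time algorithm. Hagauer and Rote [10] obtained $O(n^2\log^2 n)$ time for $k=3$, and Martín and Yáñez [12] extended the separability theorem to all normed planes. Separation alone is handled by single linkage [6]. This suggests a question which, to our knowledge, has not been considered.

> *For points in the plane, where each constraint is easy for every fixed $k$, does DIA-SEP-TEST have an efficient counterpart for $k>2$?*

We show that the answer is no, already for $k=3$ (see Table 1). A proof has to overcome three difficulties.

1. Planar reductions such as that of [8] spend new clusters on every gadget. Here the entire instance must fit into **three** clusters.
2. Arbitrary ML constraints would make a reduction from 3-coloring easy: represent each edge by two antipodal points of a circle, and link the copies of each vertex. A separation constraint links distant points only through chains of nearby points, and in the plane these chains **cannot cross**.
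3. For the ratio objective, a clustering may **compensate** for a larger diameter with a larger separation.

| Constraints | General metrics | Euclidean plane |
|---|---|---|
| Separation only | Polynomial [6] | Polynomial [6] |
| Diameter only | NP-complete (see [9]) | Polynomial [1] |
| Both | NP-complete [13] | **NP-complete (Theorem 4.1)** |

Table 1: Complexity for any fixed number $k\ge 3$ of clusters.

**Contributions.**

- We prove that the combined problem is NP-complete in the plane for every fixed $k\ge3$ and every $\ell_p$ norm with integer $p\ge 2$ (Theorem 4.1(a)). The number of clusters and the dimension are both the smallest possible.
- We prove that separation under a diameter bound is NP-hard to approximate within $n^{1-\epsilon}$. Minimizing the diameter under a separation bound, or minimizing the ratio, admits no fully polynomial approximation scheme unless **P** = **NP** (Theorem 4.1(b),(c)).
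- Using routine enumeration, we show that the last two problems do have approximation schemes in fixed dimension, and that the remaining cases of the decision problem are polynomial (Section 5).

## 2 Expressing the Problem in Terms of Blocks

Throughout, $S$ is a set of $n>k$ rational points in $\mathbb R^d$, and $\|\cdot\|$ is the $\ell_p$ norm. The values $k\ge 2$, $d$ and $p$ are fixed. We take $p$ to be a positive integer or $\infty$, so that distances can be compared exactly.

A **$k$-clustering** is a partition of $S$ into $k$ nonempty clusters. Its **diameter** is the largest distance between two points of the same cluster. Its **separation** is the smallest distance between two points of different clusters.

DEFINITION 1. *DIA-SEP($k$)*

Given $S$ and $\alpha,\beta>0$, decide whether some $k$-clustering has diameter at most $\alpha$ and separation at least $\beta$.

The **blocks** of an instance are the connected components of the graph that joins points at distance less than $\beta$. The separation constraint holds exactly when no block is split. Thus DIA-SEP($k$) is a coloring problem on blocks, in which two blocks conflict if they contain points more than $\alpha$ apart.

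Our reduction starts from the following problem. A **monotone rectilinear formula** is a CNF formula with at most three literals per clause, where the literals of each clause are all positive or all negative. It comes with a crossing-free drawing of the following kind. The variables are disjoint segments of the $x$-axis. Each clause is a horizontal segment, above the axis if positive and below it if negative. Vertical **legs** join each clause to its variables.

THEOREM 2.1. (de Berg and Khosravi [4]) *Satisfiability of monotone rectilinear formulas is NP-complete.* □

## 3 From CNF Formulas to a Coloring Problem

**Basic Idea.** We will place objects inside a circle so that they conflict across antipodal points. Identifying antipodal points turns the disk into a projective plane, so we first construct a graph that can be drawn on a Möbius band. Some objects, called hubs, will protrude from the circle, and the resulting conflicts force all hubs to be red. A 3-coloring then amounts to an independent set of red vertices that avoids the neighbors of the hubs and meets every odd cycle. This section shows that finding one is NP-hard.

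### 3.1 A Planar Cut Problem

DEFINITION 2. *Cut instance*

A cut instance is a graph $H$ with terminals $s,t$ and an induced matching that avoids $s$ and $t$. The edges of the matching are called **switches**, and the vertices not on a switch are called **rigid**. The instance is **solvable** if $s$ can be disconnected from $t$ by deleting at most one end of each switch.

This is a variant of the stable cutset problem, which is NP-complete on planar graphs [11]. We need the particular form above, so we give a direct reduction.

For sets $A,B$ of rigid vertices, the switch $A\mid B$ consists of two new adjacent vertices, one joined to all of $A$ and the other to all of $B$. A 0/1 labeling of the rigid vertices **satisfies** $A\mid B$ if it is constant on $A$ or constant on $B$.

Suppose that all edges of $H$ arise from such switches. Then $H$ is solvable if and only if some labeling with $s=1$ and $t=0$ satisfies every switch. Given a labeling, keep one end of each switch whose set is constantly labeled, and delete the other end. Given a solution, label with 1 exactly the rigid vertices still reachable from $s$.

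**Steps of the Construction.** Let $\Phi$ be a monotone rectilinear formula. By duplicating legs and adjusting heights, we may assume that each clause has exactly three legs and that the clauses lie at distinct nonzero even heights.

1. Draw horizontal **threads** at the heights $j+\frac12$, for a range of integers $j$ extending beyond all clauses. Those with $j$ even are $s$-threads, and are joined by a vertical segment on the far left. Those with $j$ odd are $t$-threads, and are joined on the far right. The two resulting combs are disjoint.
2. Erase the clause segments, and cut both the leg and the thread at every crossing. Each remaining connected piece becomes a rigid vertex. The pieces containing the left and right vertical segments are $s$ and $t$.
3. At a crossing with thread pieces $r,r'$ and leg pieces $w,w'$, add the switch $\{r,r',w\}\mid\{r,r',w'\}$.
4. For each clause, let $u_1,u_2,u_3$ be the outermost pieces of its legs, from left to right. Let $r$ be the thread piece immediately beyond the clause, on the side away from the axis. Add a rigid vertex $g$ and the switches $\{r,u_1\}\mid\{r,g\}$ and $\{g,u_2\}\mid\{g,u_3\}$.

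LEMMA 3.1. *The resulting graph $H$ is planar with $s$ and $t$ on a common face. It is solvable if and only if $\Phi$ is satisfiable.*

**Proof.** In Step 3, draw the two ends of the switch just below and just above the crossing. The gadget of Step 4 is a binary tree with root $r$ and leaves $u_1,u_2,u_3$, with a triangle at each branching. It fits in the space left by the clause. Hence $H$ is planar, with $s$ and $t$ on the outer face.

Consider a labeling with $s=1$ and $t=0$ that satisfies all switches. Each switch of Step 3 forces $r=r'$. So all pieces of $s$-threads have label 1, and all pieces of $t$-threads have label 0. The switch then expresses $w\vee w'$ on an $s$-thread, and $\neg w\vee\neg w'$ on a $t$-thread.

Starting from the axis, a leg of a positive clause crosses an even number of threads, in the order $s,t,\dots,s,t$. If its variable has label 0, its pieces therefore have labels $0,1,0,\dots,1,0$. For this clause $r=1$, so Step 4 forces some $u_i=1$. The corresponding variable must have label 1. For a negative clause, the same argument applies with $s,t$ and $0,1$ exchanged. Thus the labels of the variables satisfy $\Phi$.

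Conversely, take a satisfying assignment. Label the threads as above, and let the labels alternate along each leg. Then each $u_i$ has the value of its variable. Set $g=\max(u_2,u_3)$ for a positive clause and $g=\min(u_2,u_3)$ for a negative clause. Every switch is now satisfied. □

### 3.2 Arranging the Instance in Layers

LEMMA 3.2. *In polynomial time, $H$ can be replaced by an equivalent cut instance whose vertices are partitioned into linearly ordered layers $L_0,\dots,L_m$ with the following properties.*

(a) *$L_0=\{s,t\}$, with $s$ first.*

(b) *Every edge joins consecutive layers. No two edges $uv,u'v'$ from $L_j$ to $L_{j+1}$ have $u<u'$ and $v>v'$.*

(c) *For each $i$, the edges between $L_{3i+1}$ and $L_{3i+2}$ form a perfect matching of these layers. Every switch belongs to one of these matchings.*

**Proof.** Solvability is unchanged if an edge other than a switch is subdivided by a rigid vertex. It is also unchanged if a rigid path is attached to a terminal and its far end becomes the terminal.

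Subdivide every non-switch edge once, add a vertex $z$ adjacent to $s$ and $t$, and contract the switches. The result is a simple plane graph. By [5], a straight-line drawing with the same embedding can be computed on a grid of polynomial size, with $z$ as a corner of the outer triangle. After an affine map, $z$ is lowest and all vertices have distinct heights.

Restore each switch inside a small disk around its contracted vertex, using disks with disjoint ranges of heights. The at most six edges at that vertex form two consecutive groups, one for each end. With a bounded number of bends, we can therefore draw the switch vertically, so that the other edges leave its lower end downward and its upper end upward. We use no horizontal segments, and we make each switch so short that no other vertex or bend lies in its range of heights.

Draw a horizontal *main line* just above $z$, and discard everything below it. Its two intersections with the drawing become the terminals. Their roles are symmetric, so we call the left one $s$. Draw further main lines through all rigid vertices and bends, and between any two switches. Between each two consecutive main lines draw two more horizontal lines, passing through the ends of the switch if that gap contains one.

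Number all lines upward from 0, and subdivide the edges where they meet the lines. The vertices on line $j$, from left to right, form $L_j$. Properties (a) and (b) are immediate. Between lines $3i+1$ and $3i+2$ the drawing consists of disjoint segments, one at each vertex of these lines, which gives (c). □

### 3.3 Winding the Layers Around a Möbius Band

DEFINITION 3. *Twisted layout*

A twisted layout of a graph is a partition of its vertices into three linearly ordered independent sets $V_0,V_1,V_2$, with indices taken modulo 3, that has the following property. There are no edges $uv,u'v'$ with $u<u'$ in $V_i$ and $v<v'$ in $V_{i+1}$.

**Steps of the Construction.** Let $H$ now denote the layered instance.

1. Number its vertices $1,2,\dots$, layer by layer and in order within each layer. If $v\in L_j$ has number $\rho(v)$, put $\xi(v)=(-1)^j\rho(v)$ and place $v$ in $V_{j\bmod 3}$.
2. Add a path $s,x,y,t$ with new rigid vertices $x\in V_1$ and $y\in V_2$. Put $\xi(x)=\xi(y)=0$, and order each $V_i$ by $\xi$.
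3. The edges between $V_1$ and $V_2$ form a perfect matching. For each such edge $vw$ that is not a switch, with $v\in V_1$, insert a vertex $v^*$ immediately after $v$ and a vertex $w^*$ immediately after $w$. Add the edges $vw^*$ and $v^*w$. The new vertices are the **hubs**.
4. Add isolated vertices $a$ and $b$ as the first and last elements of $V_0$. Call the resulting graph $G$.
5. Obtain $G^+$ from $G$ by adding the edge $ab$ and joining every hub to every vertex of $V_0$.

LEMMA 3.3.

(a) *The sets $V_0,V_1,V_2$ form a twisted layout of $G$.*

(b) *$G^+$ is 3-colorable if and only if $H$ is solvable.*

**Proof.**

**Part (a):** Let $uv$ and $u'v'$ be edges of $H$ from $V_i$ to $V_{i+1}$. The sign of $\xi$ changes along each edge. If $\xi(u)<0<\xi(u')$, it follows that $\xi(v)>\xi(v')$. If $\xi(u)$ and $\xi(u')$ have the same sign, note that $\rho(u)<\rho(u')$ implies $\rho(v)\le\rho(v')$, by Lemma 3.2(b). The change of sign again reverses the order.

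Next compare each edge of Step 2 with an edge $uv$ of $H$ between the same two sets.

- For $sx$, we have $\xi(s)=1$. If $\xi(u)<1$ then $\xi(v)>0$, and if $\xi(u)>1$ then $\xi(v)<0$.
- For $xy$, it suffices that $\xi(u)$ and $\xi(v)$ have opposite signs.
- For $yt$, we have $\xi(t)=2$ and $v\notin L_0$. If $\xi(u)<0$ then $\xi(v)>2$, and if $\xi(u)>0$ then $\xi(v)<0$.

In Step 3, the edges $vw^*$, $vw$ and $v^*w$ satisfy the condition among themselves. They compare with all other edges between $V_1$ and $V_2$ just as $vw$ does.

**Part (b):** Take a 3-coloring of $G^+$, with $a$ blue and $b$ green. All hubs are then red. Every rigid vertex, including $x$ and $y$, is adjacent to a hub and so is not red. Hence the red vertices of $H$ are ends of switches, at most one per switch. The path $s,x,y,t$ is blue and green, so $s$ and $t$ have different colors. Every $s$–$t$ path in $H$ has even length, and so must contain a red vertex. Deleting the red vertices solves $H$.

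Conversely, take a solution of $H$, and color the deleted vertices and the hubs red. Call the other two colors 0 and 1. Give a remaining vertex of $L_j$ the color $j\bmod 2$ if it lies in the component of $s$, and $(j+1)\bmod 2$ otherwise. Then $s$ has color 0 and $t$ has color 1. Give $x,y$ the colors $1,0$, and give $a,b$ the colors $0,1$. No neighbor of a hub lies on a switch, so this coloring is proper. □

## 4 Realizing the Coloring Problem in the Plane

In this section $d=2$ and $2\le p<\infty$. We represent each vertex of $G^+$ by a connected polygonal object, and then replace the objects by grid points.

### 4.1 Constructing the Objects

Let $c_0,\dots,c_5$ be the unit vectors in the directions $0^\circ,60^\circ,\dots,300^\circ$, with indices taken modulo 6. By strict convexity there is a rational constant $\sigma>0$ such that

$$\|c_i-c_j\|\le 2-20\sigma\qquad\text{whenever } j\ne i+3. \tag{4.1}$$

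For $i\ne j$ this also gives $\|c_i+c_j\|\le2-20\sigma$, and hence $\|c_i-c_j\|\ge20\sigma$. Fix an arc $A_j$ of the unit circle around each $c_j$, lying within distance $\sigma$ of $c_j$, such that $A_{j+3}=-A_j$. We call $A_j$ and $A_{j+3}$ **opposite** arcs.

**Steps of the Construction.**

1. For $i=0,1,2$, list the edges of $G$ from $V_i$ to $V_{i+1}$ as ordered pairs, with first entries nondecreasing and second entries nonincreasing. This is possible by Lemma 3.3(a). Insert each missing vertex of $V_i\cup V_{i+1}$ at its proper place, as a pair whose other entry is blank.
2. Append the pair $(b,a)$ to list 0. Let $N$ be the length of the longest list.
3. On each arc $A_{2i}$ choose $N$ **positions** at mutual distances $\Omega(1/N)$, for example by normalizing equally spaced points of a fixed rational segment. Their negatives are the positions on $A_{2i+3}$.
4. Assign the pairs of list $i$ to positions of $A_{2i}$ in counterclockwise order. If $(u,v)$ is assigned to $q$, then $q$ is a **port** of $u$ and $-q$ is a port of $v$. Blank entries receive no port.
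5. Let the object $O_v$ be the polygonal path through the ports of $v$, in counterclockwise order from the start of $A_0$.
6. If $v$ is a hub, choose one of its ports $q$, in $A_3$ if $v\in V_1$ and in $A_4$ if $v\in V_2$. Add to $O_v$ the **spike** from $q$ to the **tip** $(1+3\sigma)q$.

Clarkson's inequality [2] states that unit vectors in $\ell_p$, for $p\ge2$, satisfy $\|q+q'\|^p+\|q-q'\|^p\le2^p$. (For $p=2$ this is the parallelogram law.) We can therefore choose a rational $\gamma=\Theta(N^{-p})$, with $\gamma\le\sigma$, such that

$$\|q+q'\|\le2-\gamma\qquad\text{for all distinct positions } q,q'. \tag{4.2}$$

LEMMA 4.1. *The objects have the following properties.*

(a) *If $uv$ is an edge of $G^+$, some point of $O_u$ is at distance at least 2 from some point of $O_v$. Otherwise, including when $u=v$, all such distances are at most $2-\gamma$.*

(b) *Distinct objects are at distance at least $\gamma$ from each other.*

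(c) *Every object lies within distance $1+3\sigma$ of the origin and contains a point of norm at most $1-9\sigma$.*

**Proof.**

**Part (a):** By convexity, the largest distance is attained at ports or tips. Associate each tip with the arc of its spike. There are three cases.

- Every port or tip is within $4\sigma$ of the vector $c_j$ of its arc. By (4.1), two of them whose arcs are not opposite are at distance at most $2-12\sigma\le2-\gamma$. This covers every pair of tips.
- Two ports on opposite arcs are at distance 2 if they are antipodal. Otherwise they are at distance at most $2-\gamma$, by (4.2). The antipodal pairs correspond exactly to the edges of $G$ and the edge $ab$.
- For a tip $(1+3\sigma)q$ and a port $q'$ on the opposite arc, we have $\|q+q'\|\le2\sigma$. Their distance is $\|(2+3\sigma)q-(q+q')\|\ge2+\sigma$. The opposite arc is $A_0$ or $A_1$, and the vertices with ports on either of these are exactly those of $V_0$. So these pairs give exactly the edges between the hubs and $V_0$.

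**Part (b):** Reading counterclockwise, the owners of the ports are

$$V_0\!\uparrow,\quad V_0\!\downarrow,\quad V_1\!\uparrow,\quad V_1\!\downarrow,\quad a,\quad V_2\!\uparrow,\quad V_2\!\downarrow,$$

where the arrows denote nondecreasing and nonincreasing order. Since $a$ is first in $V_0$, no two vertices occur in the pattern $u,v,u,v$. The ports are in strictly convex position, so the convex hulls of the ports of different vertices are disjoint.

Let $q$ be a port, let $\lambda\ge1$, and let $z$ be a convex combination of ports other than $q$. By (4.2),

$$\|\lambda q-z\|\ \ge\ \|\lambda q+q\|-\|z+q\|\ \ge\ \gamma. \tag{4.3}$$

The distance between two disjoint convex polygons or segments in the plane is attained at a vertex of one of them. So (4.3) with $\lambda=1$ shows that any two hulls are at least $\gamma$ apart. With general $\lambda$, it shows the same for a spike and the hull of another vertex. Finally, for points $\lambda q$ and $\mu q'$ on two spikes, with $\lambda\ge\mu\ge1$, it gives $\|\lambda q-\mu q'\|=\mu\|(\lambda/\mu)q-q'\|\ge\gamma$.

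**Part (c):** The first claim is clear. If $v\in V_i$, then $O_v$ contains a segment from $A_{2i}$ to $A_{2i+1}$. Its midpoint has norm at most $(2-20\sigma+2\sigma)/2=1-9\sigma$. □

### 4.2 Replacing the Objects by Points

Let $\eta=N^{-C}$, where the integer constant $C$ is large enough that $\eta\le\gamma^2/1000$. We work on the grid $\eta\mathbb Z^2$. Move each port and tip by at most $\eta/2$ to a rational point, and let $S_v$ consist of the corners of all grid cells met by the perturbed object $O_v$.

Each $S_v$ is connected by grid edges, and its Hausdorff distance from $O_v$ is at most $2\eta$. The union $S_0$ of these sets has $O(N/\eta)$ points, because the objects consist of $O(N)$ segments of bounded length. It has $\Omega(1/\eta)$ points, because each object joins two different arcs.

Put $\alpha=2-\gamma/2$. By Lemma 4.1, distinct sets $S_u,S_v$ are at least $\gamma/2$ apart. Their union has diameter at least $2-\gamma/4$ if $uv$ is an edge of $G^+$, and at most $\alpha$ otherwise. Each $S_v$ itself has diameter at most $\alpha$. Also, every 3-coloring of $G^+$ uses all three colors, since $a$, $b$ and a hub form a triangle. We obtain the following two facts.

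- **(Y)** If $G^+$ is 3-colorable, then $S_0$ has a 3-clustering with diameter at most $\alpha$ and separation at least $\gamma/2$.
- **(N)** If it is not, then every partition of $S_0$ into at most three parts, each of diameter less than $2-\gamma/4$, splits some $S_v$. It therefore separates two points at distance $\eta$.

THEOREM 4.1. *Fix $k\ge3$, $d\ge2$, an integer $p\ge2$ and $0<\epsilon<1$.*

(a) *DIA-SEP($k$) is NP-complete, even for points with integer coordinates of magnitude $O(n)$.*

(b) *The maximum separation subject to a given diameter bound is NP-hard to approximate within a factor of $n^{1-\epsilon}$.*

(c) *The minimum diameter subject to a given separation bound, and the minimum ratio of diameter to separation, are NP-hard to approximate within a factor of $1+n^{-\epsilon}$.*

**Proof.** It suffices to treat $d=2$. By Theorem 2.1 and Lemmas 3.1–3.3, deciding whether $G^+$ is 3-colorable is NP-hard, and $S_0$ can be computed in polynomial time.

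Obtain $S$ from $S_0$ by adding the $k-3$ points $(10j,0)$, $1\le j\le k-3$. In any $k$-clustering of diameter less than 2, these points are singletons. Hence (Y) and (N) carry over to $k$-clusterings of $S$.

**Part (a):** Membership in NP is clear. For hardness, use the bounds $\alpha$ and $\gamma/2$, and scale by $1/\eta$.

**Part (b):** With diameter bound $\alpha$, separation $\gamma/2$ is attainable in case (Y). No separation above $\eta$ is attainable in case (N). We have $n=O(N/\eta)$ and $\gamma=\Theta(N^{-p})$, so $\gamma/(2\eta)>n^{1-\epsilon}$ once $C$ is large enough.

**Part (c):** With separation bound $\gamma/2$, the optimal diameters in the two cases differ by a factor of at least $(2-\gamma/4)/\alpha\ge1+\gamma/8$.

For the ratio, we add points that cap the separation of every clustering. Let $\beta=\gamma/8$, and let $Z$ be the set of grid points of norm at most $1-5\sigma$. Add to $S$ the set $F$ of points of $Z$ at distance at least $\beta$ from $S_0$.

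We claim that $S_0\cup F$ is connected by steps of length at most $\beta+\eta$. For $z\in Z$, let $\varphi(z)=z$ if $z\in F$, and let $\varphi(z)$ be a nearest point of $S_0$ otherwise. Let $z,z'\in Z$ be grid neighbors.

- If one of them is in $F$, then $\|\varphi(z)-\varphi(z')\|\le\beta+\eta$.
- Otherwise $\|\varphi(z)-\varphi(z')\|<2\beta+\eta<\gamma/2$, so both images lie in the same connected set $S_v$.

The set $Z$ is connected by grid edges, since moving a coordinate toward 0 does not increase the norm. By Lemma 4.1(c), every $S_v$ contains a point of $Z$, and this point is its own image. The claim follows.

Every $k$-clustering splits $S_0\cup F$, because there are only $k-3$ other points. By the claim, its separation is at most $\beta+\eta$.

In case (Y), add $F$ to one of the three clusters of $S_0$. By Lemma 4.1(c), each point of $F$ is within $2-2\sigma+2\eta\le\alpha$ of every point of $S_0\cup F$. The ratio of this clustering is thus at most $\alpha/\beta\le16/\gamma$.

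In case (N), consider any $k$-clustering. If its diameter is at least $2-\gamma/4$, its ratio is at least

$$\frac{2-\gamma/4}{\beta+\eta}\ \ge\ \frac{\alpha}{\beta}\cdot\frac{1+\gamma/8}{1+\gamma/125}\ \ge\ \frac{\alpha}{\beta}\Bigl(1+\frac{\gamma}{10}\Bigr).$$

Otherwise $S_0$ lies in at most three clusters, and the separation is at most $\eta$ by (N). There are more than three objects, so some cluster meets two of the sets $S_v$ and has diameter at least $\gamma/2$. The ratio is then at least $\gamma/(2\eta)\ge500/\gamma$, which is larger still.

Both problems therefore have a gap of at least $1+\gamma/10$. Since $n=\Omega(1/\eta)$, this exceeds $1+n^{-\epsilon}$ once $C$ is large enough. □

## 5 The Remaining Cases: Exact Algorithms and Approximation Schemes

**Basic Idea.** An instance with fewer than $k$ blocks is infeasible. Otherwise it suffices to find $k$ sets of diameter at most $\alpha$ such that each block lies in one of them. We assign each block to a set containing it, and split off blocks if fewer than $k$ clusters result. The algorithms below use standard enumeration to choose these sets from a short list of candidates.

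THEOREM 5.1. *Fix $k$, $d$ and $p$.*

(a) *If $d=1$ or $p\in\{1,\infty\}$, then DIA-SEP($k$) can be solved in polynomial time.*

(b) *For every $0<\epsilon\le 1$, the minimum diameter subject to a separation bound, and the minimum ratio of diameter to separation, can be approximated within $1+\epsilon$ in time $2^{O(\epsilon^{-d})}n^{O(1)}$. The separation bound is met exactly.*

**Proof.**

**Part (a):** In these cases $\|z\|=\max_{j\le m}|f_j(z)|$ for a constant number $m$ of linear functions $f_j$. A cluster of diameter at most $\alpha$ is contained in the set

$$\{z:\ \mu_j\le f_j(z)\le\mu_j+\alpha\ \text{ for all } j\},$$

where $\mu_j$ is the minimum of $f_j$ on the cluster. This set also has diameter at most $\alpha$. There are at most $n^m$ such candidates, and we try all $k$-tuples of them.

**Part (b):** Given $\alpha$ and $\beta$, partition space into cubes of side $\Theta(\epsilon\alpha)$ and diameter at most $\epsilon\alpha/2$. If the instance is feasible, then $S$ meets $O(\epsilon^{-d})$ cubes, so we reject if it meets more.

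A candidate is the intersection of $S$ with a union of cubes, provided that this intersection has diameter at most $(1+\epsilon)\alpha$. Every cluster of diameter at most $\alpha$ lies in a candidate, namely the one given by the cubes it meets. We try all $2^{O(\epsilon^{-d})}$ $k$-tuples of candidates. For a feasible instance, this yields a clustering with diameter at most $(1+\epsilon)\alpha$ and separation at least $\beta$.

Run this test with $\alpha$ ranging over all pairwise distances. For the ratio, let $\beta$ range over them as well. Return the best clustering found. □

The case $k=2$ is solved by the 2SAT formulation of [3]. Combining it with Theorems 4.1 and 5.1 gives the full classification.

COROLLARY 5.1. *Fix $k\ge2$, $d\ge1$ and $p\in\{1,2,\dots,\infty\}$. Then DIA-SEP($k$) is NP-complete if $k\ge3$, $d\ge2$ and $1<p<\infty$. In all other cases it is solvable in polynomial time.* □

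## 6 Conclusions and Future Work

Diameter and separation constraints can be combined efficiently for two clusters. For three clusters the combination is NP-complete even in the Euclidean plane, where each constraint alone is easy. It also matters which constraint is kept exact. With an exact separation bound, the diameter can be approximated arbitrarily well. With an exact diameter bound, the separation is NP-hard to approximate within $n^{1-\epsilon}$.

Three questions remain open for fixed $k$ in the Euclidean plane:

(a) Can separation under an exact diameter bound be approximated within $O(n)$?

(b) What is the best dependence on $\epsilon$ in Theorem 5.1(b)?

(c) Does the problem remain hard when every block has diameter much smaller than $\alpha$?
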